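# Influence Amplification in Norm-Calibrated Federated Unlearning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Calibration-based federated unlearning (FU) rebuilds a model from fresh update directions and stored update norms. However, those norms were computed while the leaving user was present. In this paper, we determine how much of that user's influence they carry into the output. One user among $K$ shifts the trained model by $O(1/K)$. We prove that, on least-squares problems, the worst-case distance between the output of the federated unlearning network (FUN) algorithm and the retrained optimum is $K^{-\Theta(1/m)}$, up to a factor polynomial in the condition number $\kappa$. Here $m=\kappa(1-\sqrt\eta)$, and $\eta$ is the local accuracy. Unlearning can therefore amplify the influence it is meant to remove, and accurate local computation makes this worse. Replacing the stored norm by a Newton decrement restores the order $1/K$ with no extra communication. For the original FedEraser rule, we show that the error need not vanish with $K$ at all, for any $\kappa>1$.

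**Index Terms**—Federated unlearning, update calibration, stability, local accuracy, delay minimization.

## I. Introduction

Federated learning (FL) lets edge devices train a common model without uploading their data [1]. Privacy regulations allow a participant to withdraw, after which its contribution must be removed from the model. Retraining from scratch achieves this, but it repeats every communication round. Federated unlearning (FU) seeks a cheaper substitute.

One family of FU methods reuses the training history. In FedEraser [2], the remaining users restart from the initial model, and the server rescales each fresh update to the norm of that user's stored update. Crab [3] applies the same rule to selected rounds, while FedRecover [4] estimates the new updates by a quasi-Newton method. Recently, Chen *et al.* [5] combined the FedEraser rule with the distributed approximate Newton (DANE) method [6], [7]. They minimized the delay of the resulting federated unlearning network (FUN) algorithm over the wireless resources and the local accuracy.

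However, the existing guarantees for this rule are expressed through the ratios of stored norms to fresh norms, which are themselves produced by the algorithm. The bound of [3, Theorem 1] depends on these ratios and grows with the number of rounds. The round count of [5, Lemma 1] treats their maximum as a model constant. Neither result relates the error to the influence of the leaving user.

Related effects are known in optimization. Taking step lengths from one run and directions from another is called grafting in [8], and normalized steps with summable lengths go back to work of Shor and Goffin [9]. Local updates can produce non-gradient dynamics [10], and normalizing each client's update can bias the solution [11], [12]. That bias is present with no deletion at all. By contrast, calibration reproduces training exactly when the fresh updates equal the stored ones, so the issue here is stability. Known privacy attacks such as [13], [14] compare the states before and after a deletion, whereas the leakage we exhibit lies in the unlearned model alone.

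This paper asks the following question. *If the leaving user barely affected training, must the calibrated model be close to the retrained one?* Our contributions are as follows:

- We determine the worst-case error exponent of FUN on least squares, up to absolute constants, for every local accuracy. The error is $K^{-\Theta(1/m)}$, while keeping the trained model gives $O(1/K)$. To our knowledge, these are the first matching bounds for norm calibration with the norms that training actually generates.
- We construct two datasets for the leaving user whose unlearned models are farther apart than their trained models by a factor of order $K^{1-O(1/m)}$. For FedEraser with federated averaging (FedAvg), the factor is of order $K$.
- We give a calibration rule whose error is $O(1/K)$ for every local accuracy, and we derive the constraint that the original rule places on delay minimization.

Section II presents the model, and Section III establishes the error bounds. Section IV treats delay minimization, and Section V concludes. Table I collects the notation.

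**TABLE I: Main Notation**

| Notation | Description |
|---|---|
| $K$, $k_u$ | Number of users, index of the leaving user |
| $\operatorname{avg}$, $\widetilde{\operatorname{avg}}$ | Average over all users, over the remaining users |
| $\kappa$, $R$ | Condition number, bound on the local minimizers |
| $n$, $\eta$, $m$ | Local steps, local accuracy, $m=\kappa(1-\sqrt\eta)$ |
| $H_k$, $B_k$ | Hessian and local solver matrix of user $k$ |
| $w_j$, $g_j$ | Model and global gradient in training |
| $\tilde w_j$, $\tilde g_j$ | Model and global gradient in unlearning |
| $w^*$, $\tilde w^*$ | Optimum with and without user $k_u$ |

## II. System Model

Consider a base station (BS) and $K\ge3$ users with equally large datasets and reliable links. Up to a constant, user $k$ has the least-squares loss

$$F_k(w)=\tfrac12(w-w_k^\circ)^TH_k(w-w_k^\circ),\qquad \gamma I\preceq H_k\preceq LI,\qquad \|w_k^\circ\|\le R, \tag{1}$$

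on $\mathbb R^d$. We rescale the losses so that $L=1$ and $\gamma=1/\kappa$. Let $F=\operatorname{avg}F_k$ and $\tilde F=\widetilde{\operatorname{avg}}F_k$, with Hessians $H$, $\tilde H$ and minimizers $w^*$, $\tilde w^*$.

### A. FL Model

Training starts at $w_0=0$. In round $j$, the BS broadcasts $g_j=\nabla F(w_j)$. Starting from $h=0$, user $k$ takes $n\ge1$ gradient steps of size $1/L$ on the DANE objective

$$F_k(w_j+h)-(\nabla F_k(w_j)-\xi g_j)^Th .$$

The resulting update is

$$h_k^{(j)}=-\xi B_kg_j,\qquad B_k=\varphi(H_k),\qquad \varphi(\lambda)=\frac{1-(1-\lambda)^n}{\lambda}, \tag{2}$$

and the BS sets $w_{j+1}=w_j+\operatorname{avg}h_k^{(j)}$. The $n$ steps reduce the local optimality gap by at least the factor $\eta=(1-1/\kappa)^{2n}$, which is the local accuracy. Exact local solutions correspond to $n=\infty$. Define

$$m=\varphi(1/\kappa)=\kappa(1-\sqrt\eta).$$

The function $\varphi$ is nonincreasing and $\varphi(1)=1$. Since $(1-\lambda)^n\le1/(1+n\lambda)$, we also have $1/\varphi(\lambda)\le\lambda+1/n$. Hence $\frac12\min\{n,\kappa\}\le m\le\min\{n,\kappa\}$ and

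$$I\preceq B_k\preceq mI,\qquad B_k^{-1}\preceq H_k+I/m. \tag{3}$$

We assume $0<\xi\le1/m$, which includes the range $\xi\le\gamma/L$ of [7]. With $M=\operatorname{avg}B_k$, training obeys $g_{j+1}=(I-\xi HM)g_j$. We also write $\tilde M=\widetilde{\operatorname{avg}}B_k$.

### B. FU Model

When user $k_u$ leaves, the other users run Algorithm 1, which is the procedure of [5].

**Algorithm 1: FUN**

1. Set $\tilde w_0=w_0$.
2. For $j=0,\dots,J-1$:
   - The BS broadcasts $\tilde g_j=\nabla\tilde F(\tilde w_j)$.
   - Each remaining user returns $\hat h_k^{(j)}=-\xi B_k\tilde g_j$.
   - The BS forms the calibrated update (4), taken to be zero if $\hat h_k^{(j)}=0$.
   - The BS sets $\tilde w_{j+1}=\tilde w_j+\widetilde{\operatorname{avg}}\,\tilde h_k^{(j)}$.

$$\tilde h_k^{(j)}=\|h_k^{(j)}\|\,\frac{\hat h_k^{(j)}}{\|\hat h_k^{(j)}\|}. \tag{4}$$

We assume that training lasts at least $J$ rounds and that every round is stored. Skipping rounds already fails in the simplest case. If all users have the loss $\frac12(w-R)^2$, $\xi<1$, and only every $\Delta$-th round is stored with $\Delta\ge2$, then the stored norms sum to at most $\xi R/(1-(1-\xi)^\Delta)<R$.

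### C. Decay of the Stored Updates

We use the Dunkl–Williams inequality [15]: for nonzero Euclidean vectors,

$$\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|+\|y\|}. \tag{5}$$

Let $E_j=(g_j^TMg_j)^{1/2}$, so that $\|g_j\|\le E_j\le\sqrt m\|g_j\|$ and $E_0\le\sqrt mR$. For $g_j\neq0$, define

$$u_{k,j}=\frac{B_kg_j}{\|B_kg_j\|},\qquad \Lambda_j=\frac{g_j^TMHMg_j}{E_j^2}.$$

The next lemma shows that the users can move in directions of high curvature only while training makes fast progress.

*Lemma 1:* If $g_j\ne0$, then

$$E_{j+1}^2\le(1-\xi\Lambda_j)E_j^2,\qquad \Lambda_j\ge\frac{m}{2\kappa},\qquad \operatorname{avg}u_{k,j}^THu_{k,j}\le10\Lambda_j .$$

*Proof:* See Appendix A. ∎

In particular, $E_{j+1}\le(1-\frac{\xi m}{4\kappa})E_j$, and therefore

$$E_j\le\sqrt mR\,e^{-\xi mj/(4\kappa)},\qquad \xi\sum_{i\ge j}E_i\le\frac{4\kappa}{m}E_j. \tag{6}$$

Round $i$ of Algorithm 1 moves the model by at most $\xi mE_i$. Thus the total distance it can travel from round $j$ on is at most $4\kappa E_j$, and the limit $\tilde w_\infty$ exists.

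## III. Worst-Case Unlearning Error

In this section, we bound the error of Algorithm 1 from both sides and then examine two variants.

### A. Problem Formulation

For fixed $\kappa$, $n$, $\xi$ and $d\ge3$, define

$$\mathcal E(K)=\sup\ \|\tilde w_\infty-\tilde w^*\|/R,$$

where the supremum is over all losses satisfying (1). The natural benchmark is to keep the trained model. Since $\|\tilde w^*\|\le\kappa R$ and $H(\tilde w^*-w^*)=\nabla F_{k_u}(\tilde w^*)/K$, this gives

$$\|w^*-\tilde w^*\|\le2\kappa^2R/K. \tag{7}$$

*Example 1:* Let every $H_k=I$. Let the remaining users have the minimizer $Re_1$, and let user $k_u$ have the minimizer $0$. Then Algorithm 1 retraces training exactly, and $\|\tilde w_J-\tilde w^*\|\ge R/K$ for all $J$.

In this example, every ratio $\|h_k^{(j)}\|/\|\hat h_k^{(j)}\|$ is below one. So an upper bound $\beta$ on the ratios does not imply convergence, contrary to the statement of [5, Lemma 1]. The step from (A.7) to (A.8) there multiplies a nonpositive term by the ratio and therefore needs a lower bound on it. We make no assumption on these ratios.

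### B. Upper Bound

Define $p_j=\tilde g_j-g_j$ and $\|p\|_*=(p^T\tilde H^{-1}p)^{1/2}$, so that $\|p\|\le\|p\|_*\le\sqrt\kappa\|p\|$. Put

$$z_{k,j}=-\tilde h_k^{(j)}/\xi-B_kg_j,\qquad \bar z_j=\widetilde{\operatorname{avg}}\,z_{k,j},\qquad f_j=\xi(\tilde H\tilde M-HM)g_j .$$

Subtracting the two gradient recursions gives

$$p_{j+1}=p_j-\xi\tilde H\bar z_j-f_j. \tag{8}$$

We have $\|p_0\|\le2R/K$, $\|\tilde H-H\|\le1/K$ and $\|\tilde M-M\|\le m/K$. Hence $\|f_j\|\le2\xi mE_j/K$, and (6) yields

$$\|p_0\|_*+\sum_{j\ge0}\|f_j\|_*\le\Gamma\triangleq10\kappa^2R/K. \tag{9}$$

Moreover, $\tilde H\preceq I$ and Jensen's inequality give

$$\|p_j-\xi\tilde H\bar z_j\|_*^2\le\|p_j\|_*^2+\widetilde{\operatorname{avg}}\big(-2\xi p_j^Tz_{k,j}+\xi^2\|z_{k,j}\|^2\big). \tag{10}$$

Relations (8)–(10) hold for any calibration rule. The next lemma is specific to (4).

*Lemma 2:* If $g_j\ne0$ and $\|p_j\|\le\|g_j\|/(2m)$, then

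$$\|p_j-\xi\tilde H\bar z_j\|_*^2\le\min\{3,\ 1+45m\xi\Lambda_j\}\,\|p_j\|_*^2 .$$

*Proof:* Drop the index $j$ and fix $k$. Let $a=B_kg$, $b=B_k\tilde g$, $t=\|a\|/\|b\|$ and $P^2=p^TB_kp$. By (3), $\|b-a\|\le m\|p\|\le\|a\|/2$, so $t\le2$. Also $\|b-a\|\le\sqrt mP$.

Now $z_k=tb-a=tB_kp+(t-1)a$, and

$$|t-1|\,\|a\|=t\big|\|a\|-\|b\|\big|\le t\sqrt mP.$$

Therefore $-p^Tz_k\le t(-P^2+\sqrt mP|p^Tu_k|)$. If $\vartheta$ is the angle between $a$ and $b$, then

$$\|z_k\|^2=2t\|a\|\|b\|(1-\cos\vartheta)\le t\|a-b\|^2\le tmP^2.$$

Using $\xi m\le1$ and completing the square, we obtain

$$-2\xi p^Tz_k+\xi^2\|z_k\|^2\le\xi t\big(-P^2+2\sqrt mP|p^Tu_k|\big)\le2\xi m(p^Tu_k)^2\le2\xi m\,u_k^T\tilde Hu_k\,\|p\|_*^2 .$$

We have $u_k^T\tilde Hu_k\le1$. In addition, Lemma 1 gives

$$\widetilde{\operatorname{avg}}\,u_k^T\tilde Hu_k\le\Big(\frac{K}{K-1}\Big)^2\operatorname{avg}u_k^THu_k\le\frac{45}{2}\Lambda .$$

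Substituting into (10) proves both bounds. ∎

*Theorem 1:* For all losses satisfying (1) and all $J\ge0$, Algorithm 1 satisfies

$$\|\tilde w_J-\tilde w^*\|\le\kappa\sqrt mR\left[6\Big(\frac{20\kappa^3}{K}\Big)^{\frac1{45m+1}}+e^{-\xi mJ/(4\kappa)}\right].$$

*Proof:* Define $\varepsilon$ by $\varepsilon^{45m+1}=20\kappa^3/K$. If $\varepsilon\ge1$, the claim follows from $\|\tilde w_J-\tilde w^*\|\le\kappa R+4\kappa E_0$. Assume $\varepsilon<1$, and let $T$ be the first round with $E_T\le\varepsilon\sqrt mR$. Write $\Gamma_j=\|p_0\|_*+\sum_{i<j}\|f_i\|_*\le\Gamma$. We show by induction that, for $j<T$,

$$\|p_j\|_*\le(E_0/E_j)^{45m}\,\Gamma_j. \tag{11}$$

This is clear for $j=0$. If (11) holds at $j<T$, then $\|p_j\|\le\varepsilon^{-45m}\Gamma=\varepsilon R/(2\kappa)$, while $\|g_j\|\ge E_j/\sqrt m>\varepsilon R$. Since $m\le\kappa$, Lemma 2 applies. If $j+1<T$, Lemma 1 gives

$$1+45m\xi\Lambda_j\le(1-\xi\Lambda_j)^{-45m}\le(E_j/E_{j+1})^{90m},$$

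and (8) yields (11) at $j+1$.

For the step into round $T$, the other bound of Lemma 2 gives $\|p_T\|_*\le\sqrt3\,\varepsilon^{-45m}\Gamma\le\varepsilon R$. This bound also holds if $T=0$. Consequently, for $j\le T$,

$$\|\tilde w_j-\tilde w^*\|\le\kappa\|\tilde g_j\|\le\kappa(E_j+\varepsilon R).$$

After round $T$, the model travels at most $4\kappa E_T$, so its error is at most $6\kappa\varepsilon\sqrt mR$. Applying (6) completes the proof. ∎

### C. Lower Bound

The loss in the exponent is real. The derivative of $-\tilde h_k/\xi$ with respect to $\tilde g$, at $\tilde g=g$, is $(I-u_ku_k^T)B_k$. Its quadratic form takes negative values unless $u_k$ is an eigenvector of $B_k$. Heterogeneous users can therefore push the model off the training path. The following theorem shows that it can then use up the stored norms before reaching $\tilde w^*$.

*Theorem 2:* There are absolute constants $c,C,m_0,K_0>0$ with the following property. Let $d\ge3$, $m\ge m_0$, $K\ge K_0$ and $0<\xi\le1/m$. Then there are two instances of (1), with $\tilde H\succeq I/3$, that differ only in the minimizer of user $k_u$ and satisfy the following.

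1. In both, $\|w^*-\tilde w^*\|\le CR/K$. In every training round, the two models are within $CR/(K\sqrt m)$ of each other.
2. In both, $\|\tilde w_J-\tilde w^*\|\ge cRK^{-C/m}$ for every $J\ge0$.
3. For every $J\ge C\ln K/(\xi m)$, the two unlearned models are at least $cRK^{-C/m}/\sqrt m$ apart.

*Proof:* See Appendix B. ∎

For $K\le e^m$, the error is thus a constant fraction of $R$, however long training and unlearning run. Retraining gives the same model in both instances, and training nearly does. Calibration separates them. Noise that is just large enough to hide the leaving user's data in the trained model can therefore fail to hide it in the unlearned model.

*Corollary 1:* There are absolute constants $c,C>0$ such that, for all $\kappa$, $n$, $\xi\le1/m$ and $K\ge3$,

$$cK^{-\min\{1,\,C/m\}}\le\mathcal E(K)\le6\kappa^{3/2}\big(20\kappa^3/K\big)^{1/(45m+1)}.$$

The lower bound also holds at every finite $J$.

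*Proof:* Enlarge $C$ so that $C\ge m_0$, and reduce $c$ so that $c\le1/K_0$. Example 1 covers $m\le C$ and $K<K_0$, and Theorem 2 covers the remaining cases. Theorem 1 gives the upper bound. ∎

### D. Decrement Calibration

The instability comes from measuring the update in the Euclidean norm. Suppose that the BS instead stores the scalar $g_j^Th_k^{(j)}$ and replaces (4) by

$$\tilde h_k^{(j)}=\left(\frac{g_j^Th_k^{(j)}}{\tilde g_j^T\hat h_k^{(j)}}\right)^{1/2}\hat h_k^{(j)}, \tag{12}$$

again with $\tilde h_k^{(j)}=0$ if $\hat h_k^{(j)}=0$. The quantity $(g^TB_kg)^{1/2}$ matched by this rule is the classical Newton decrement, with $B_k$ in place of the inverse Hessian. The BS already receives every vector in (12). For $n=1$, the rules (4) and (12) coincide.

*Theorem 3:* Under (12), for all losses satisfying (1) and all $J\ge0$,

$$\|\tilde w_J-\tilde w^*\|\le10\kappa^3R/K+\kappa\sqrt mR\,e^{-\xi mJ/(4\kappa)}.$$

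*Proof:* Fix $j$ and $k$. In the inner product defined by $B_k$, let $A$ and $\tilde A$ be the norms of $g$ and $\tilde g$, and let $\vartheta$ be their angle. If both are nonzero, then $z_k=B_k(\frac{A}{\tilde A}\tilde g-g)$. Direct expansion and (3) give

$$p^Tz_k=A(A+\tilde A)(1-\cos\vartheta),\qquad \|z_k\|^2\le2mA^2(1-\cos\vartheta).$$

Hence $p^Tz_k\ge\|z_k\|^2/(2m)$. This also holds if $g=0$, when $z_k=0$, and if $\tilde g=0$, when $p=-g$ and $z_k=-B_kg$.

As $\xi\le1/m$, every averaged term in (10) is nonpositive. By (8) and (9), $\|p_J\|_*\le\Gamma$. Finally, $\|\tilde w_J-\tilde w^*\|\le\kappa(E_J+\Gamma)$, and (6) applies. ∎

Example 1 applies to (12) as well, so the order $1/K$ is tight. Rule (12) thus removes the amplification. In the worst case, it does not improve on the order of the benchmark (7).

### E. Calibration Without Gradient Correction

FedEraser [2] applies (4) to FedAvg updates, in which user $k$ takes $n$ gradient steps of size $1/L$ on $F_k$ itself. The stored norms then need not decay, and the instability can persist at any condition number above one.

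*Theorem 4:* Fix $\kappa>1$ and a finite $n\ge1$, and let training and unlearning both use FedAvg updates. There are $c,C,K_0>0$, depending only on $\kappa$ and $n$, with the following property. For every $K\ge K_0$ with $K\equiv1\pmod4$, there is an instance of (1) in $\mathbb R^2$ for which:

1. Retraining stays at $\tilde w^*=0$, and $\|w_j\|\le CR/K$ in every training round.
2. For any storage interval, $\|\tilde w_J\|\ge cR$ for all $J\ge C\ln K$.
3. Negating the minimizer of user $k_u$ negates $\tilde w_J$.

*Proof:* See Appendix C. ∎

## IV. Implications for Delay Minimization

The delay problem of [5] treats $\eta$ as a free variable that trades local computation against communication. Our bounds show that $\eta$ also decides whether the target can be reached.

*Corollary 2:* Suppose that $\|\tilde w_J-\tilde w^*\|\le\epsilon R$ is required for all instances with $d\ge3$, where $0<\epsilon<c$ and $c,C$ are as in Corollary 1. Let

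$$J_\epsilon=\Big\lceil\frac{4\kappa}{\xi m}\ln\frac{2\kappa^{3/2}}{\epsilon}\Big\rceil .$$

1. Under (4), the target is attainable only if $\kappa(1-\sqrt\eta)\le C\ln K/\ln(c/\epsilon)$.
2. Under (4), $J_\epsilon$ rounds suffice if $45\kappa(1-\sqrt\eta)+1\le\ln(K/(20\kappa^3))/\ln(12\kappa^{3/2}/\epsilon)$.
3. Under (12), $J_\epsilon$ rounds suffice for every $\eta$ if $K\ge20\kappa^3/\epsilon$.

*Proof:* Part 1 rearranges the lower bound of Corollary 1. For parts 2 and 3, each of the two terms in Theorem 1 or Theorem 3 is at most $\epsilon R/2$. ∎

When the condition in part 1 fails, no choice of bandwidth, power or CPU frequency meets the target. A stopping test on the relative loss gap fares no better, because in Theorem 2 that gap never falls below $c^2K^{-2C/m}/3$.

Since $m\ge\frac12\min\{n,\kappa\}$, an ill-conditioned problem admits only $O(\ln K/\ln(c/\epsilon))$ local steps per round under (4). Rule (12) removes this restriction. For a fixed $\eta$, the resource allocation of [5] depends on the learning algorithm only through the numbers of local and global iterations, so it can be run with $n$ and $J_\epsilon$.

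## V. Conclusion

In this paper, we have shown that norm calibration can turn the $O(1/K)$ influence of a leaving user into an error of $K^{-\Theta(1/m)}$ under DANE, and into a constant error under FedAvg. For DANE, we have proved that this exponent is tight up to absolute constants and that matching decrements removes the amplification. The results are worst-case statements, and their constants have not been optimized. The lower bounds apply to every class of losses that contains (1), while the upper bounds are proved for quadratic losses only. Extending the upper bounds and measuring the effect on real data are left for future work.

## Appendix A: Proof of Lemma 1

Drop the index $j$. Put $y=Mg$, $y_k=B_kg$ and $q=y^THy/\|y\|^2$, so that $\Lambda=y^THy/E^2$. Since $HMH\preceq mH$ and $\xi m\le1$, the next value of $E^2$ is

$$E^2-2\xi y^THy+\xi^2y^THMHy\le(1-\xi\Lambda)E^2 .$$

Expanding the square and using (3), we have

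$$0\le\operatorname{avg}(y_k-y)^TB_k^{-1}(y_k-y)=y^T(\operatorname{avg}B_k^{-1})y-E^2\le y^THy+\|y\|^2/m-E^2. \tag{A.1}$$

Thus $E^2\le y^THy+\|y\|^2/m$. Because $q\ge1/\kappa$, it follows that

$$\Lambda\ge\frac{mq}{1+mq}\ge\frac{m}{\kappa+m}\ge\frac{m}{2\kappa}. \tag{A.2}$$

On the other hand, $E^2=y^TM^{-1}y\ge\|y\|^2/m$ and $B_k^{-1}\succeq I/m$. So (A.1) gives $\operatorname{avg}\|y_k-y\|^2\le m\,y^THy$. By (5),

$$\operatorname{avg}\big\|u_k-y/\|y\|\big\|^2\le4mq.$$

The triangle inequality and $H\preceq I$ now give

$$(\operatorname{avg}u_k^THu_k)^{1/2}\le\sqrt q+2\sqrt{mq}\le3\sqrt{mq}.$$

The left side is also at most one. Finally, $\min\{1,9mq\}\le10mq/(1+mq)\le10\Lambda$ by (A.2). ∎

## Appendix B: Proof of Theorem 2

It suffices to treat $d=3$ with $R$ an absolute constant. Extra coordinates can be given unit curvature and zero minimizers, and the algorithm commutes with scaling.

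Put $\nu=\sqrt{m/8}$, so that $\xi\nu^2\le1/8$. All constants below are absolute. We first fix $s_*$ and $c_0$, then a small $\omega\le1/6$, and finally $m_0$ and $K_0$, which make $\nu$ and $K$ as large as required.

### 1) Users

The function $\varphi$ maps $[1/\kappa,1]$ bijectively onto $[1,m]$. We may therefore prescribe any symmetric $B_k$ with spectrum in $[1,m]$ and set $H_k=\varphi^{-1}(B_k)$. We use three types:

$$B^{(1)}=I,\qquad B^{(2)}=\operatorname{diag}(1,\nu,1),\qquad B^{(3)}=\begin{pmatrix}3&\nu&\nu\\ \nu&\nu^2&2\nu^2\\ \nu&2\nu^2&6\nu^2\end{pmatrix}.$$

The trace of $B^{(3)}$ is at most $m$. After multiplication by $\operatorname{diag}(1,1/\nu,1/\nu)$ on both sides, $B^{(3)}-I$ tends as $\nu\to\infty$ to a matrix with leading minors $2,1,1$. Hence $I\preceq B^{(3)}\preceq mI$ for large $\nu$.

The remaining users are assigned as follows.

- Type 3 consists of $\lfloor\omega(K-1)/4\rfloor$ users for each of the four conjugates of $B^{(3)}$ by $\operatorname{diag}(1,\pm1,\pm1)$.
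- Type 2 has $\lfloor(K-1)/2\rfloor$ users.
- All others have type 1.

Their fractions satisfy $\omega_1\ge1/3$, $\omega_2\ge1/3$ and $\omega/2\le\omega_3\le\omega$. The leaving user also has $B_{k_u}=H_{k_u}=I$.

By the sign symmetry, $H$, $\tilde H$, $M$ and $\tilde M$ are diagonal. Because of the type 1 users, the diagonal entries of $H$ and $\tilde H$ lie in $[1/3,1]$. Also, $1\le M_{11}\le3$ and $\nu/4\le M_{22}\le\nu^2$. Define

$$\rho=1-\xi H_{11}M_{11},\qquad \rho_2=1-\xi H_{22}M_{22}.$$

For large $\nu$, we have $1-3\xi\le\rho\le1-\xi/3$ and $1-\xi\nu^2\le\rho_2\le\rho$.

### 2) Calibrated updates

Let $v(s)=(1,s/\nu,0)^T$. Then $B^{(3)}v(s)=(3+s,\ \nu(1+s),\ \nu(1+2s))^T$. This vector has norm $\nu r(s)$, where

$$r(s)^2=(3+s)^2/\nu^2+2+6s+5s^2.$$

Define

$$a(s)=\frac{3+s}{r(s)},\qquad b(s)=\frac{1+s}{r(s)},\qquad \psi_1=\sqrt{\frac{1+\sigma^2/\nu^2}{1+s^2/\nu^2}},\qquad \psi_2=\sqrt{\frac{1+\sigma^2}{1+s^2}}.$$

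Summing over the types, with the third coordinates cancelling, we obtain

$$\widetilde{\operatorname{avg}}\ \|B_kv(-\sigma)\|\frac{B_kv(s)}{\|B_kv(s)\|}=(V,\,-W,\,0)^T,$$

where

$$V(s,\sigma)=\omega_1\psi_1+\omega_2\psi_2+\frac{\omega_3}{2}\big[r(-\sigma)a(s)+r(\sigma)a(-s)\big],$$

$$W(s,\sigma)=\frac{\omega_3\nu}{2}\big[r(\sigma)b(-s)-r(-\sigma)b(s)\big]-s\Big(\omega_2\psi_2+\frac{\omega_1\psi_1}{\nu}\Big).$$

*Lemma 3:* There are constants $s_*,c_1\in(0,1]$ and $C_0,C_1>0$ such that, with $V_0=1+2\omega_3+C_0/K$, the following hold for all $s\ge0$ and $0\le\sigma\le1/K$:

$$c_1\min\{s^2,1\}\le V_0-V\le C_1(\min\{s^2,1\}+1/K), \tag{B.1}$$

$$V>0\ \text{ and }\ W\ge c_1\nu(s+\sigma)\qquad\text{if }s\le s_*, \tag{B.2}$$

$$|W|\le s_*\nu. \tag{B.3}$$

*Proof:* The functions $r,a,b$ are smooth in $(s,\nu^{-2})\in\mathbb R\times[0,1]$. The functions $a$ and $b$ are bounded there, because $2+6s+5s^2$ has no real zero. At $s=0$ and $\nu^{-2}=0$,

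$$r=\sqrt2,\qquad r'=\frac3{\sqrt2},\qquad b=\frac1{\sqrt2},\qquad b'=-\frac1{2\sqrt2}.$$

Choose $s_*,c_0\in(0,1]$ such that $r\ge1$, $r'\ge c_0$, $b\ge c_0$ and $b'\le-c_0$ for $|s|\le s_*$ and all large $\nu$.

For (B.1), the function $r(0)[a(s)+a(-s)]/2$ is even, uniformly bounded, and equal to $3$ at $s=0$. Its second derivative is uniformly bounded on $[-1,1]$. It therefore differs from $3$ by at most $C'\min\{s^2,1\}$ for some constant $C'$. At $\sigma=0$, we have

$$0\le1-\psi_1\le1-\psi_2,\qquad \tfrac14\min\{s^2,1\}\le1-\psi_2\le\min\{s^2,1\}.$$

Hence $V(0,0)-V(s,0)$ lies between $(\frac1{12}-C'\omega)\min\{s^2,1\}$ and $(1+C')\min\{s^2,1\}$. Moreover, $V(0,0)=1+2\omega_3$, and $|V(s,\sigma)-V(s,0)|\le C_0\sigma$ for some constant $C_0$. This proves (B.1) for small $\omega$.

For $s\le s_*$, every term of $V$ is positive, and the bracket in $W$ equals

$$r(\sigma)\big[b(-s)-b(s)\big]+\big[r(\sigma)-r(-\sigma)\big]b(s)\ge2c_0^2(s+\sigma). \tag{B.4}$$

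The last term of $W$ has magnitude at most $2\min\{s,1\}$. Thus $W\ge\frac12\omega c_0^2\nu(s+\sigma)-2s$, which gives (B.2) for large $\nu$.

Finally, $|W|\le C''\omega\nu+2$ for some constant $C''$ and all $s\ge0$. This gives (B.3) for small $\omega$ and large $\nu$. ∎

### 3) Data and recursion

Let $G=H_{11}M_{11}/(\tilde H_{11}V_0)$. Since $\tilde M_{11}=1+2\omega_3$, we have $G=1+O(1/K)$. In particular, $1/2\le G\le2$ and $V_0\le3$ for large $K$.

Give every remaining user the minimizer $-\tilde H^{-1}e_1$, so that $\tilde g_0=e_1$. Give the leaving user the minimizer $(K-1)e_1-KGv(-1/K)$, so that $g_0=Gv(-1/K)$. All these minimizers have norm $O(1)$. The training gradients are

$$g_j=G\rho^jv(-\sigma_j),\qquad \sigma_j=(\rho_2/\rho)^j/K,$$

so $0<\sigma_j\le1/K$ and $\sigma_{j+1}\ge(1-\xi\nu^2)\sigma_j$.

Write $\tilde g_j=(x_j,y_j,0)^T$, $s_j=\nu y_j/x_j$ and $D_j=x_j-\rho^j$. Then $y_0=D_0=0$. As long as $x_j>0$, Algorithm 1 reads

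$$x_{j+1}=x_j-\xi\tilde H_{11}G\rho^jV,\qquad y_{j+1}=y_j+\xi\tilde H_{22}G\rho^jW, \tag{B.5}$$

with $V$ and $W$ evaluated at $(s_j,\sigma_j)$. By the choice of $G$,

$$D_{j+1}-D_j=\xi\tilde H_{11}G\rho^j(V_0-V)=(\rho^j-\rho^{j+1})\frac{V_0-V}{V_0}. \tag{B.6}$$

### 4) The deviation persists

We show by induction that $s_j\ge0$ and $x_j\ge\rho^j$. Given these at round $j$, (B.1) and (B.6) yield $x_{j+1}\ge\rho^{j+1}$. There are two cases.

If $s_j\le s_*$, then (B.2) gives $x_{j+1}\le x_j$ and

$$s_{j+1}\ge s_j+\frac{c_1}{6}\,\xi\nu^2\,\frac{\rho^j}{x_j}\,(s_j+\sigma_j). \tag{B.7}$$

If $s_j>s_*$, then (B.3) gives $\nu y_{j+1}\ge s_jx_j-2\xi\nu^2s_*\rho^j\ge\frac34s_*x_j$. By (B.1), $x_{j+1}\le(1+4C_1\xi)x_j\le\frac32x_j$. Thus $s_{j+1}\ge s_*/2$.

This completes the induction. Let $T$ be the first round with $s_T>s_*$. The two cases also show that $s_j\ge s_*/2$ for all $j\ge T$.

### 5) The deviation grows quickly

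For $j<T$, relations (B.1), (B.2), (B.5) and (B.6), together with $\xi\sum_i\rho^i\le3$, give

$$D_j\le2C_1\sum_{i<j}\xi\rho^is_i+\frac{6C_1}{K},\qquad y_j\ge\frac{c_1\nu}{6}\sum_{i<j}\xi\rho^is_i .$$

Since $y_j\le x_j/\nu$, for large $\nu$ we get $D_j\le x_j/2+6C_1/K$. Therefore

$$x_j\le3\rho^j\qquad\text{whenever }j<T\text{ and }\rho^j\ge12C_1/K. \tag{B.8}$$

Put $c_2=c_1/18$ and $Z_j=s_j+c_2\sigma_j/2$. Under the conditions of (B.8), inequality (B.7) and the lower bound on $\sigma_{j+1}$ give

$$Z_{j+1}\ge Z_j+c_2\xi\nu^2(s_j+\sigma_j/2)\ge(1+c_2\xi\nu^2)Z_j. \tag{B.9}$$

Define

$$T_0=\Big\lceil\frac{2\ln(5K/c_2)}{c_2\xi\nu^2}\Big\rceil=O\Big(\frac{\ln K}{\xi m}\Big),\qquad C_2=\frac{64}{c_2}.$$

Since $\rho\ge1-3\xi\ge e^{-4\xi}$, for large $m$ and $K$ we have

$$\rho^{T_0}\ge e^{-4\xi}(5K/c_2)^{-C_2/m}\ge\tfrac12K^{-C_2/m}\ge12C_1/K. \tag{B.10}$$

Suppose that $T>T_0$. Then (B.9) holds for all $j<T_0$. As $Z_0=c_2/(2K)$ and $1+z\ge e^{z/2}$ on $[0,1]$, we obtain $Z_{T_0}\ge5/2$. This contradicts $Z_{T_0}\le s_*+1\le2$. Hence $T\le T_0$.

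### 6) The algorithm stalls

For $j\ge T$, (B.1) and (B.6) give $D_{j+1}-D_j\ge c_3(\rho^j-\rho^{j+1})$, where $c_3=c_1s_*^2/12$. Hence

$$x_j\ge\rho^j+c_3(\rho^T-\rho^j)\ge c_3\rho^T.$$

For $j<T$, we have $x_j\ge\rho^j\ge\rho^T$. By (B.10),

$$x_j\ge\frac{c_3}{2}K^{-C_2/m}\quad(j\ge0),\qquad y_j\ge\frac{c_3s_*}{4\nu}K^{-C_2/m}\quad(j\ge T_0).$$

Since $\tilde w_j-\tilde w^*=\tilde H^{-1}\tilde g_j$ and $\tilde H\preceq I$, the first bound proves part 2.

For the second instance, reflect the minimizer of user $k_u$ by $\operatorname{diag}(1,-1,1)$. The set of remaining users is invariant under this reflection, so both trajectories are reflected. The two unlearned models are then at least $2y_j$ apart, which proves part 3.

Finally, $w_j=H^{-1}(g_j-g_0)$ has second coordinate of magnitude at most $6/(\nu K)$. Also, $\tilde w^*-w^*=H^{-1}\nabla F_{k_u}(\tilde w^*)/K$ has norm $O(1/K)$. This proves part 1. ∎

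## Appendix C: Proof of Theorem 4

The FedAvg update of user $k$ at $w$ is $-A_k(w-w_k^\circ)$, where $A_k=I-(I-H_k)^n$. Choose a $2\times2$ Hessian $Q$ with eigenvalues $1$ and $1/\kappa$ for which $e_1$ is not an eigenvector. Put $A=I-(I-Q)^n$ and $q=Ae_1$. Then $q_1>0$, $\|q\|<1$, and the angle $\vartheta$ between $q$ and $e_1$ lies in $(0,\pi/2)$. Let $u$ be the unit vector bisecting this angle.

Split the remaining users into four equal groups. Two groups have Hessian $Q$ and minimizers $\mp A^{-1}u$, so their updates are $-(Aw\pm u)$. The other two are their mirror images in the first axis. The leaving user has Hessian $I$ and minimizer $e_1$. As before, we rescale at the end to obtain a given $R$.

By symmetry, $\tilde w^*=0$ and retraining stays there. Training gives $w_i=\sigma_ie_1$, where

$$\sigma_0=0,\qquad \sigma_{i+1}=\sigma_i+\frac{1-((K-1)q_1+1)\sigma_i}{K}.$$

Hence $1/K\le\sigma_i\le1/(q_1K)$ for all $i\ge1$, which proves part 1.

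Redefine $r(s)=\|u+sq\|$ and $b(s)=e_1^T(u+sq)/r(s)$. The calibrated model stays on the first axis, say $\tilde w_j=-s_je_1$. If round $j$ uses the updates stored at the model $\sigma e_1$, then

$$s_{j+1}=s_j+\tfrac12\big[r(\sigma)b(-s_j)-r(-\sigma)b(s_j)\big]. \tag{C.1}$$

Here $r(0)=1$, $r'(0)=u^Tq>0$, $b(0)>0$, and

$$b'(0)=\|q\|\big(\cos\vartheta-\cos^2(\vartheta/2)\big)=-\|q\|\sin^2(\vartheta/2)<0.$$

By the decomposition in (B.4), there are $s_*,c_0>0$ such that

$$s_{j+1}\ge s_j+c_0(s_j+\sigma)\qquad\text{for }0\le s_j,\sigma\le s_* .$$

Round $0$ uses $\sigma=0$, and every later round uses $\sigma\in[1/K,1/(q_1K)]$, whatever the storage interval. For large $K$, it follows that $s_1=0$, that $s_2\ge c_0/K$, and that $s_j$ exceeds $s_*$ within $O(\ln K)$ rounds.

For $s>s_*$, we have $\|u+sq\|+\|u-sq\|\ge2$, so (5) gives $|b(-s)-b(s)|\le2s\|q\|$. Also, $|r(\pm\sigma)-1|\le\sigma$ and $|b|\le1$. Therefore, if $s_j>s_*$ and $K$ is large, (C.1) yields

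$$s_{j+1}\ge(1-\|q\|)s_j-\sigma\ge\tfrac12(1-\|q\|)s_* .$$

Since $s_j$ does not decrease while it lies in $[0,s_*]$, it never falls below this level afterwards. This proves part 2. Part 3 holds because the set of remaining users is invariant under $w\mapsto-w$. ∎
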